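# Globally Optimal Aggregation of Feature Attributions from Local Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimized aggregation combines several feature attribution methods with weights fitted to each prediction. Its robustness guarantees hold the weights fixed while the input is perturbed. In use the weights are refitted, and the aggregate can be worse than each of its members. We optimize the end-to-end objective, infidelity plus the average sensitivity of the refitted aggregate, over all input-dependent weightings. We assume that the perturbation can be sampled in both directions. For bounded attributions and metrics, we compute convex weights within $\epsilon$ of the global optimum. The number of queries per input is quasi-polynomial in the ratio of the objective's range to $\epsilon$, and does not otherwise depend on the dimension. If weights may be negative, and the faithfulness metric has a known nondegenerate design and bounded responses, a random-walk estimator has excess cost of order $k/m$ for $k$ methods and $m$ metric evaluations. A black-box lower bound matches this second result, including its leading constant.

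## 1 Introduction

Attribution methods often disagree about the same prediction (Krishna et al., 2022), and none is faithful in every setting (Han et al., 2022). Decker et al. (2024) therefore combine $k$ methods. At each input they solve a quadratic program for convex weights, aiming at an explanation that is both faithful and robust.

Faithfulness can be judged one input at a time. Robustness cannot, because it compares the explanations at an input $x$ and a perturbed input $x'$. The program of Decker et al. applies the weights of $x$ to both, and their theorems concern that quantity. A user who asks about $x'$ receives new weights, and the program does not account for this change.

Accounting for it couples all inputs. The best weights at $x$ depend on those at its neighbors, which depend on theirs, across a space that may be exponentially large. Unrolling a gradient method locally gives a tree of recursive calls whose depth is polynomial in the inverse accuracy. We show that this exponential cost can be avoided.

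Our contributions, in the sampling model of Section 2, are as follows.

- We give a quasi-polynomial local algorithm that outputs convex weights and competes with every input-dependent convex weighting (Theorem 4.2). It needs bounded attributions and metrics, but no smoothness of the model or the methods.
- We give a much cheaper algorithm with signed weights, for metrics with a known nondegenerate design and bounded responses (Theorem 4.3). For a suitable trade-off parameter, it matches any given weighting in faithfulness and robustness simultaneously, up to any tolerance (Corollary 4.4).
- We prove that the excess cost of the second algorithm is asymptotically minimax optimal. The lower bound allows adaptive queries, shared randomness and arbitrary outputs (Theorem 4.5).

## 2 Problem Setup

Let $\mathcal X$ be a finite set of inputs, such as all images at machine precision. No bound below depends on its size. We are given a model $f$ and a pool of methods $\phi^1,\dots,\phi^k:\mathcal X\to\mathbb R^d$. Computing all of them at one input is a *pool evaluation*.

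Each input has a generalized $L2$ metric in the sense of Decker et al.,
$$\mathcal Q_x(v)=\mathbb E\|\gamma_1v-\gamma_2\|^2,$$
where the law of the matrix $\gamma_1$ and vector $\gamma_2$ depends on $x$. Drawing one such pair is a *metric evaluation*.

Let $\pi$ be the joint law of an input $x$ and its perturbation $x'$. For $\phi:\mathcal X\to\mathbb R^d$ and $\lambda>0$, define
$$\mathcal Q(\phi)=\mathbb E_\pi\mathcal Q_x(\phi(x)),\qquad \mathcal S(\phi)=\mathbb E_\pi\|\phi(x)-\phi(x')\|^2,\qquad \mathcal J=\mathcal Q+\lambda\mathcal S .$$
We call $\phi$ a *convex rule* if every $\phi(x)$ lies in $K(x)=\operatorname{conv}\{\phi^i(x)\}_i$. It is a *signed rule* if every $\phi(x)$ lies in $V(x)=\operatorname{span}\{\phi^i(x)\}_i$. The minima of $\mathcal J$ over these classes satisfy $\mathcal J_{\rm conv}\ge\mathcal J_{\rm span}$. The minimizing rules may use complete knowledge of the model.

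**The perturbation walk.** Draw a pair from $\pi$ and swap its entries with probability $1/2$. Let $\mu$ be the law of the first entry, and let $P$ be the transition kernel from the first entry to the second. Discard inputs with $\mu(x)=0$. Put $w(x)=\pi_1(x)/\mu(x)$, where $\pi_1$ is the first marginal of $\pi$. Then $P$ is reversible with respect to $\mu$, and $\mathbb E_\mu w=1$. With $L=\mathrm{Id}-P$,
$$\mathcal Q(\phi)=\mathbb E_\mu[w(x)\mathcal Q_x(\phi(x))],\qquad \mathcal S(\phi)=2\langle\phi,L\phi\rangle_\mu. \tag{1}$$

*We assume throughout that the aggregator can sample from $P(x,\cdot)$ and evaluate $w(x)$.* If $\pi$ is exchangeable, then $w\equiv1$ and $P$ is the perturbation itself. Examples are conditional resampling of features and random edges of an undirected similarity graph. For plain additive noise, the walk must also step back from a noisy input to a clean one, which requires access to the data distribution.

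Our aggregators use independent randomness at different inputs, and this noise counts toward their sensitivity.

**Fixed weights can mislead.** Let $\pi$ be uniform on $(a,b)$ and $(b,a)$. Take $\phi^1\equiv0$, $\phi^2\equiv1$, $\mathcal Q_a(v)=v^2$ and $\mathcal Q_b(v)=(1-v)^2$. Every fixed weighting has zero sensitivity, so per-input optimization returns $0$ at $a$ and $1$ at $b$. Its cost is $\mathcal J=\lambda$. Either method alone costs $1/2$, and $\mathcal J_{\rm conv}=\lambda/(1+4\lambda)$. At $\lambda=1$, the aggregate costs twice as much as each member and five times the optimum.

## 3 Background and Related Work

### 3.1 Measuring attribution quality

Infidelity (Yeh et al., 2019) is the case $\gamma_1=I^\top$ and $\gamma_2=f(x)-f(x-I)$, for a random probe $I$. The functional $\mathcal S$ is the squared form of average sensitivity (Bhatt et al., 2020). We do not treat worst-case sensitivity.

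### 3.2 Aggregating explanations

Rieger and Hansen (2019) average attribution methods, and Bhatt et al. (2020) study the sensitivity of convex combinations. Decker et al. (2024) prove an excess risk of order $\sqrt{\log k/m}$ for one weight vector at one input.

The closest formulation to ours is that of Tadesse et al. (2025), who observe that robustness couples explanations across inputs. They optimize jointly over a given set of inputs, and handle new inputs by Gaussian process regression on gradients. Their consistency result is asymptotic in the number of sample points. We know of no earlier dimension-free query bound for approaching $\mathcal J_{\rm conv}$ or $\mathcal J_{\rm span}$.

### 3.3 Computing global optima locally

Solving linear systems by random walks goes back to von Neumann and Ulam (Forsythe and Leibler, 1950). Andoni et al. (2019) give sublinear-time algorithms and lower bounds. Theorem 4.3 uses this principle, transporting vectors along the walk in the manner of Singer and Wu (2012).

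Convex weights give a nonlinear, vector-valued obstacle problem. Fast graph algorithms for scalar versions read the whole graph (Chen et al., 2021) or exploit a solution with small support (Zhou, 2026). Recursive sampling (Kearns et al., 2002) avoids both requirements but costs exponentially in its depth.

Our convex algorithm draws on two earlier ideas. One is to optimize along sampled paths and then average (Rockafellar and Wets, 1991; Chen and Goldberg, 2018). The other is iterative refinement (Adil et al., 2019). Our addition is a path penalty that reduces the depth to a polylogarithm.

## 4 Optimizing Aggregation End to End

**Measuring sensitivity along a single walk.** We would like to optimize explanations along one sampled walk and then average over walks. Averaging preserves convex constraints. However, a solution computed on a walk can depend on the entire walk, so we must control the sensitivity of its average.

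Let $n=2^\ell$ with $\ell\ge1$. For $u\in(\mathbb R^d)^n$, write $\|u\|_n^2=\frac1n\sum_s\|u_s\|^2$. Let $\Pi_j$ replace each entry by the mean of its dyadic block of length $2^j$. Set $D_j=\Pi_j-\Pi_{j+1}$ for $j<\ell$, and $D_\ell=\Pi_\ell$. These are mutually orthogonal projections that sum to the identity. Define
$$\|u\|_H^2=\sum_{j=0}^{\ell}2^{-j}\|D_ju\|_n^2\ \le\ \|u\|_n^2 .$$
This is a discrete Sobolev norm of order $1/2$.

**Lemma 4.1.** *Let $X=(X_1,\dots,X_n)$ be a stationary walk with kernel $P$.*

*(a) For every $v:\mathcal X\to\mathbb R^d$, the sequence $v(X)=(v(X_s))_s$ satisfies*
$$\mathbb E\|v(X)\|_H^2\le\tfrac\ell2\,\mathcal S(v)+\tfrac1n\max_x\|v(x)\|^2 .$$

*(b) Let $u$ be any bounded random sequence, depending arbitrarily on $X$. Let $\tau$ be uniform on $\{1,\dots,n\}$ and independent of $(X,u)$. Then $\bar u(x)=\mathbb E[u_\tau\mid X_\tau=x]$ satisfies*
$$\mathcal S(\bar u)\le4(\ell+1)\,\mathbb E\|u\|_H^2 .$$

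Passing from rules to walks and back thus loses a factor $O(\log^2n)$, apart from the additive term in (a). Part (a) rests on the Markov type inequality of Ball (1992). Part (b) follows by duality from a variance bound of the kind used by Kipnis and Varadhan (1986). All proofs are in Appendix A.

**Deriving globally optimal convex weights.** Fix sample sizes $M,N$ and a depth $R$. Let $U_0(x)=\phi^1(x)$. A call to $U_{r+1}(x)$ proceeds as follows, with fresh randomness throughout.

1. Draw $\tau$ uniformly from $\{1,\dots,n\}$ and set $X_\tau=x$. Run $P$ independently in both directions to obtain $X_1,\dots,X_n$.
2. For each $s$, form the empirical metric $\hat{\mathcal Q}_s$ from $M$ metric evaluations at $X_s$.
3. For each $s$, let $a_s$ be the mean of $N$ calls to $U_r(X_s)$. Let $b_s$ be the mean of $N$ calls to $U_r(Y)$, each with a new $Y\sim P(X_s,\cdot)$.
4. Return $\hat u_\tau$, where $\hat u$ solves the strictly convex quadratic program
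$$\min_{u_s\in K(X_s)}\ \frac1n\sum_{s=1}^n\Big[w(X_s)\hat{\mathcal Q}_s(u_s)+4\lambda\langle a_s-b_s,u_s\rangle\Big]+4(\ell+1)\lambda\|u-a\|_H^2. \tag{2}$$

Let $\mathrm{AGG}_{\rm conv}(x)$ be the mean of $N$ calls to $U_R(x)$. It always lies in $K(x)$.

**Theorem 4.2.** *Suppose that $\|\phi^i(x)\|\le B$ and, almost surely, $\|\gamma_1\phi^i(x)-\gamma_2\|^2\le c$ for all $i$ and $x$. For $\epsilon>0$, put $\Lambda=2+(c+\lambda B^2)/\epsilon$. There are parameters, depending only on $\Lambda$ and $k$, for which*
$$\mathbb E\,\mathcal J(\mathrm{AGG}_{\rm conv})\le\mathcal J_{\rm conv}+\epsilon .$$
*One explanation uses $\exp(O(\log^4\Lambda))$ pool evaluations and walk steps, and $\exp(O(\log^4\Lambda))\log(2k)$ metric evaluations. The implied constants are absolute.*

The comparison class contains every individual method, their mean, and the refitted aggregates of Decker et al. The number of metric evaluations remains logarithmic in $k$, as in their per-input bound. The walk need not mix, and the metric may be degenerate. Each level of recursion removes an $\Omega(1/\log^2\Lambda)$ fraction of the remaining gap, so $O(\log^3\Lambda)$ levels suffice.

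**A direct estimator for signed weights.** Allowing negative weights removes the branching. Suppose that the design matrix $\Sigma(x)=\mathbb E[\gamma_1^\top\gamma_1]$ is known and satisfies $\Sigma(x)\succeq\alpha\,\mathrm{Id}$ with $\alpha>0$. For infidelity, $\Sigma$ depends only on the probes. Independent binary masks of rate $p$ give $\alpha=p(1-p)$.

Let $A(x)$ be the inverse of the compression of $w(x)\Sigma(x)+2\lambda\,\mathrm{Id}$ to $V(x)$, extended by zero on $V(x)^\perp$. Put $\kappa(x)=\alpha w(x)+2\lambda$, and define
$$Z(x)=\kappa(x)A(x)\cdot\begin{cases}\gamma_1^\top\gamma_2/\alpha,\ \text{ drawn at }x,&\text{with probability }\alpha w(x)/\kappa(x),\\ Z(Y),\ \ Y\sim P(x,\cdot),&\text{otherwise.}\end{cases} \tag{3}$$
Let $\mathrm{AGG}_{\rm span}(x)$ be the mean of $m$ independent copies of $Z(x)$.

When $\Sigma=\mathrm{Id}$ and $\alpha=1$, the matrix $\kappa A$ is the orthogonal projection onto $V(x)$. The algorithm then walks away from $x$ for a random time and evaluates the metric once. It carries the result back, projecting onto the span of the pool at each step.

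**Theorem 4.3.** *Suppose that $\Sigma(x)\succeq\alpha\,\mathrm{Id}$ is known and $\|\gamma_2\|\le\sigma$ almost surely, for all $x$. Then $\mathrm{AGG}_{\rm span}$ uses $m$ metric evaluations, is unbiased for the optimal signed rule, and satisfies*
$$\mathbb E\,\mathcal J(\mathrm{AGG}_{\rm span})\le\mathcal J_{\rm span}+\Big(1+\frac{2\lambda}{\alpha}\Big)\frac{k\sigma^2}{m}.$$
*If $\pi$ is exchangeable, it uses $(1+2\lambda/\alpha)m$ pool evaluations in expectation.*

Varying $\lambda$ controls the two criteria separately.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, let $\epsilon>0$ and $m\ge\frac{2k\sigma^2}{\epsilon}\big(1+\frac2\alpha+\frac{4\sigma^2}{\alpha\epsilon}\big)$. For every signed rule $\phi$ there is a $\lambda\le2\sigma^2/\epsilon$ such that*
$$\mathbb E\,\mathcal Q(\mathrm{AGG}_{\rm span})\le\mathcal Q(\phi)+\epsilon\qquad\text{and}\qquad\mathbb E\,\mathcal S(\mathrm{AGG}_{\rm span})\le\mathcal S(\phi)+\epsilon .$$

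**Optimality among black-box aggregators.** The term $2\lambda/\alpha$ pays for sampling noise at the two ends of a perturbation. One might hope to remove it by sharing a random seed or directing nearby inputs to the same queries. In the worst case this is impossible.

An *$m$-query aggregator* knows $\pi$, the pool and the probe distribution. Given $x$, it evaluates $f$ at up to $m$ adaptively chosen points and returns any vector in $\mathbb R^d$. Its random seed may be shared across inputs.

**Theorem 4.5.** *Let $q,m\ge1$ be integers with $\delta:=(1+2\lambda)q/m\le1/32$. For all sufficiently large $d$, there are an exchangeable $\pi$, infidelity probes with $\Sigma=\mathrm{Id}$, and a pool of $q$ constant methods with the following property. For every $m$-query aggregator $\hat\psi$, some model with $|\gamma_2|\le1$ has*
$$\mathbb E\,\mathcal J(\hat\psi)\ge\mathcal J_{\rm span}+(1-4\delta^{2/5})\,\delta .$$
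*The same holds with $\mathcal J_{\rm conv}$ in place of $\mathcal J_{\rm span}$ for a pool of $q+1$ constant methods.*

The hard models vanish on $\mathcal X$, so a metric evaluation costs one model query. Scaling the inputs and probes by $\sqrt\alpha$ and the model values by $\sigma$ gives general $\alpha$ and $\sigma$. Over the problems covered by Theorem 4.3, the minimax excess over $\mathcal J_{\rm span}$ is therefore
$$(1+o(1))\Big(1+\frac{2\lambda}{\alpha}\Big)\frac{k\sigma^2}{m}\qquad\text{as }m\to\infty .$$
Competing only with convex rules can at best replace $k$ by $k-1$.

## 5 Discussion and Conclusion

The end-to-end objective couples all inputs, yet its optimum over input-dependent weights can be approached from local queries. With signed weights we also determine the leading term of the worst-case excess cost. No black-box voting scheme or other nonlinear ensemble improves that term.

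The results have limitations. They concern averages under $\pi$, and non-exchangeable perturbations require a reverse sampler. The convex algorithm is too expensive for practical use. The signed algorithm is simple, but its outputs can leave the range of the individual methods. We report no experiments. We also leave open whether convex weights can be computed at cost polynomial in $\Lambda$.

## References

- Adil, D., Kyng, R., Peng, R., and Sachdeva, S. Iterative refinement for $\ell_p$-norm regression. *SODA*, 2019.
- Andoni, A., Krauthgamer, R., and Pogrow, Y. On solving linear systems in sublinear time. *ITCS*, 2019.
- Ball, K. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*, 2, 1992.
- Bhatt, U., Weller, A., and Moura, J. Evaluating and aggregating feature-based model explanations. *IJCAI*, 2020.
- Chen, L., Peng, R., and Wang, D. 2-norm flow diffusion in near-linear time. *FOCS*, 2021.
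- Chen, Y. and Goldberg, D. Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227, 2018.
- Decker, T., Bhattarai, A., Gu, J., Tresp, V., and Buettner, F. Provably better explanations with optimized aggregation of feature attributions. *ICML*, 2024.
- Forsythe, G. and Leibler, R. Matrix inversion by a Monte Carlo method. *Math. Tables Other Aids Comput.*, 4, 1950.
- Gill, R. and Levit, B. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1, 1995.
- Han, T., Srinivas, S., and Lakkaraju, H. Which explanation should I choose? *NeurIPS*, 2022.
- Kearns, M., Mansour, Y., and Ng, A. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49, 2002.
- Kipnis, C. and Varadhan, S. R. S. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.*, 104, 1986.
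- Krishna, S., et al. The disagreement problem in explainable machine learning. arXiv:2202.01602, 2022.
- O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- Rieger, L. and Hansen, L. K. Aggregating explanation methods for stable and robust explainability. arXiv:1903.00519, 2019.
- Rockafellar, R. T. and Wets, R. Scenarios and policy aggregation in optimization under uncertainty. *Math. Oper. Res.*, 16, 1991.
- Singer, A. and Wu, H.-T. Vector diffusion maps and the connection Laplacian. *Comm. Pure Appl. Math.*, 65, 2012.
- Tadesse, H. B., Hüyük, A., Yacoby, Y., Pan, W., and Doshi-Velez, F. Transparent trade-offs between properties of explanations. *UAI*, 2025.
- Yeh, C.-K., Hsieh, C.-Y., Suggala, A., Inouye, D., and Ravikumar, P. On the (in)fidelity and sensitivity of explanations. *NeurIPS*, 2019.
- Zhou, B. Accelerated local algorithms for personalized and regularized PageRank. arXiv:2609.14918, 2026.

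## A Theoretical Proofs

### A.1 Proof of Lemma 4.1

The operator $P$ is self-adjoint on $L^2(\mu)$. Each eigenvalue $p$ lies in $[-1,1]$, so for every integer $b\ge1$,
$$0\le1-p^b=(1-p)(1+p+\dots+p^{b-1})\le b(1-p). \tag{4}$$

**(a)** By (1) and (4),
$$\mathbb E\|v(X_s)-v(X_{s'})\|^2=2\langle v,(\mathrm{Id}-P^{|s-s'|})v\rangle_\mu\le|s-s'|\,\mathcal S(v).$$
For $j<\ell$, we have $\|D_jv(X)\|_n^2\le\|v(X)-\Pi_{j+1}v(X)\|_n^2$. The right side is half the average of $\|v(X_s)-v(X_{s'})\|^2$ over ordered pairs in a common block of length $2^{j+1}$. The average of $|s-s'|$ over these pairs is at most $2^j$.

Each $j<\ell$ therefore contributes at most $\mathcal S(v)/2$ to $\mathbb E\|v(X)\|_H^2$. The term $j=\ell$ is at most $n^{-1}\max_x\|v(x)\|^2$.

**(b)** Put $g=L\bar u$. Summing geometric series gives
$$(1-p)^2\sum_{s,s'=1}^bp^{|s-s'|}=b(1-p^2)-2p(1-p^b)\le2b(1-p).$$
For $p\ge0$, the inequality follows by dropping the second term. For $p<0$, (4) bounds the middle expression by $b(1-p)^2\le 2b(1-p)$. Expanding $\bar u$ in eigenfunctions yields
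$$\mathbb E\Big\|\sum_{s=1}^bg(X_s)\Big\|^2=\sum_{s,s'=1}^b\langle g,P^{|s-s'|}g\rangle_\mu\le b\,\mathcal S(\bar u).$$
Hence $\mathbb E\|\Pi_jg(X)\|_n^2\le2^{-j}\mathcal S(\bar u)$.

The sequence $D_ju$ lies in the range of $\Pi_j$. By the definition of $\bar u$ and Cauchy–Schwarz,
$$\tfrac12\mathcal S(\bar u)=\langle\bar u,g\rangle_\mu=\mathbb E\langle u,g(X)\rangle_n=\sum_{j=0}^\ell\mathbb E\langle D_ju,\Pi_jg(X)\rangle_n\le\sqrt{\mathbb E\|u\|_H^2}\,\sqrt{(\ell+1)\mathcal S(\bar u)} .$$
Rearranging proves the claim. ∎

### A.2 Proof of Theorem 4.2

Let $\phi_r(x)=\mathbb EU_r(x)$, which is a deterministic convex rule. Let $\phi^*$ be an optimal convex rule. Put
$$\Delta_r=\mathcal J(\phi_r)-\mathcal J_{\rm conv},\qquad\eta=\frac1{2\ell(\ell+1)}.$$
Fix $r$ and write $\phi=\phi_r$. By (1), every $\psi$ satisfies
$$\mathcal J(\psi)=\mathcal G(\psi)+\lambda\mathcal S(\psi-\phi),\qquad \mathcal G(\psi):=\mathcal Q(\psi)+4\lambda\langle L\phi,\psi\rangle_\mu-\lambda\mathcal S(\phi). \tag{5}$$
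The functional $\mathcal G$ is convex, and $\mathcal G(\phi)=\mathcal J(\phi)$.

Call $U_{r+1}$ at $x\sim\mu$. By reversibility, $X$ is a stationary walk independent of $\tau$. The minimizer $\hat u$ is unique and is computed without using $\tau$, so $(X,\hat u)$ is also independent of $\tau$. Moreover, $\phi_{r+1}(x)=\mathbb E[\hat u_\tau\mid X_\tau=x]$.

Define the noiseless objective
$$F(u)=\frac1n\sum_s\Big[w(X_s)\mathcal Q_{X_s}(u_s)+4\lambda\langle L\phi(X_s),u_s\rangle\Big]-\lambda\mathcal S(\phi)+4(\ell+1)\lambda\|u-\phi(X)\|_H^2 .$$

**Step 1: averaging over walks.** Apply Jensen's inequality to each $\mathcal Q_x$, and apply Lemma 4.1(b) to $\hat u-\phi(X)$. With (5), this gives
$$\mathcal J(\phi_{r+1})\le\mathbb EF(\hat u). \tag{6}$$

**Step 2: a feasible comparison.** Let $v=\phi^*-\phi$, so that $\|v(x)\|\le2B$. The sequence $u^\circ=(\phi+\eta v)(X)$ is feasible for (2). By convexity of $\mathcal G$, Lemma 4.1(a) and (5),
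$$\begin{aligned}\mathbb EF(u^\circ)&\le(1-\eta)\mathcal J(\phi)+\eta\,\mathcal G(\phi^*)+4(\ell+1)\lambda\eta^2\Big(\frac\ell2\mathcal S(v)+\frac{4B^2}n\Big)\\&\le(1-\eta)\mathcal J(\phi)+\eta\,\mathcal J(\phi^*)+\frac{8\eta\lambda B^2}{n}.\end{aligned} \tag{7}$$

**Step 3: sampling error.** Let $\hat F$ be the objective of (2) minus the constant $\lambda\mathcal S(\phi)$. We bound $\xi=\mathbb E\sup_u|\hat F(u)-F(u)|$, with the supremum over feasible $u$.

Let $\Gamma$ have columns $\gamma_1\phi^i(x)-\gamma_2$. For convex weights $\omega$,
$$\mathcal Q_x\Big(\sum_i\omega_i\phi^i(x)\Big)=\omega^\top\mathbb E[\Gamma^\top\Gamma]\,\omega .$$
The uniform error of the empirical metric is thus at most the largest error in an entry of the empirical matrix. The entries of $\Gamma^\top\Gamma$ lie in $[-c,c]$. Hoeffding's lemma and the sub-Gaussian maximal inequality bound the expected largest error by $c\sqrt{2\ln(2k^2)/M}$.

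Given $X$, the vectors $a_s$ and $b_s$ are unbiased for $\phi(X_s)$ and $P\phi(X_s)$. Each has mean squared error at most $B^2/N$. The linear term therefore contributes at most $8\lambda B^2/\sqrt N$. For the penalty,
$$\big|\|u-a\|_H^2-\|u-\phi(X)\|_H^2\big|\le4B\,\|a-\phi(X)\|_n .$$
Using $\mathbb E_\mu w=1$ and $8+16(\ell+1)\le40\ell$, we obtain
$$\xi\le c\sqrt{\frac{2\ln(2k^2)}M}+\frac{40\,\ell\,\lambda B^2}{\sqrt N}.$$

Since $\hat u$ minimizes $\hat F$, we have $\mathbb EF(\hat u)\le\mathbb EF(u^\circ)+2\xi$. Combining this with (6) and (7) gives
$$\Delta_{r+1}\le(1-\eta)\Delta_r+\frac{8\eta\lambda B^2}n+2\xi .$$
As $\Delta_0\le c+4\lambda B^2$, it follows that
$$\Delta_R\le e^{-\eta R}(c+4\lambda B^2)+\frac{8\lambda B^2}n+\frac{2\xi}\eta. \tag{8}$$

**Step 4: the final average.** The error $e=\mathrm{AGG}_{\rm conv}-\phi_R$ has mean zero and is independent across inputs. Since $\mathcal J$ is quadratic,
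$$\mathbb E\,\mathcal J(\mathrm{AGG}_{\rm conv})-\mathcal J(\phi_R)=\mathbb E\|\gamma_1e(x)\|^2+\lambda\,\mathbb E\,\mathcal S(e)\le\frac{c+2\lambda B^2}N. \tag{9}$$
Here we used that, for fixed $(\gamma_1,\gamma_2)$, the variance of $\gamma_1U_R(x)$ is at most $\mathbb E\|\gamma_1U_R(x)-\gamma_2\|^2\le c$.

**Step 5: parameters.** Let $n$ be the least power of two with $n\ge32\Lambda$, and set
$$R=\Big\lceil\frac{\ln(16\Lambda)}\eta\Big\rceil,\qquad N=\Big\lceil\Big(\frac{640\,\ell\Lambda}\eta\Big)^2\Big\rceil,\qquad M=\Big\lceil\frac{512\Lambda^2\ln(2k^2)}{\eta^2}\Big\rceil .$$
Because $c+\lambda B^2\le\epsilon\Lambda$, each of the three terms in (8) is at most $\epsilon/4$, and so is (9). This proves the accuracy bound.

A call makes at most $2nN$ subcalls, $n(N+1)$ walk steps, $n$ pool evaluations and $nM$ metric evaluations. There are at most $2N(2nN)^R$ calls in total. The query bounds follow from $R=O(\log^3\Lambda)$ and $\log(2nN)=O(\log\Lambda)$. ∎

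### A.3 Proofs of Theorem 4.3 and Corollary 4.4

Write $T(x)=w(x)\Sigma(x)+2\lambda\,\mathrm{Id}$ and $b(x)=\mathbb E[\gamma_1^\top\gamma_2]$. The definition of $A$ and the bound $T\succeq\kappa\,\mathrm{Id}$ give
$$ATA=A,\qquad\operatorname{tr}(TA)=\dim V\le k,\qquad0\preceq\kappa A\preceq\mathrm{Id}. \tag{10}$$

**The optimal rule.** The quadratic part of $\mathcal J$ is $\mathbb E\|\gamma_1v(x)\|^2+\lambda\mathcal S(v)$. If it vanishes, then $v(x)=0=v(x')$ on the support of $\pi$. Hence the optimal signed rule $\psi^*$ is unique.

By (1), the gradient of $\mathcal J$ at $\psi$ in $L^2(\mu)$ is $2(T\psi-wb-2\lambda P\psi)$. A signed rule is optimal exactly when this gradient is orthogonal to $V(x)$ at every $x$. Thus $\psi^*$ is the unique solution of
$$\psi=A(wb+2\lambda P\psi). \tag{11}$$

**The second moment.** If $w(x)=0$, then $x$ occurs only as a perturbed input, so all its neighbors have $w>0$. Since $\mathcal X$ is finite, recursion (3) stops almost surely.

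Let $Z_j$ equal $Z$ if the recursion stops within $j$ calls, and zero otherwise. Put $C_j(x)=\mathbb E[Z_j(x)Z_j(x)^\top]$. We claim that $C_j\preceq(\sigma^2/\alpha)\kappa A$.

The claim holds for $C_0=0$. If it holds for $j$, then $PC_j\preceq(\sigma^2/\alpha)\mathrm{Id}$ by (10). Also $\mathbb E[\gamma_1^\top\gamma_2\gamma_2^\top\gamma_1]\preceq\sigma^2\Sigma$. Therefore
$$C_{j+1}=\kappa A\Big(\frac w\alpha\mathbb E[\gamma_1^\top\gamma_2\gamma_2^\top\gamma_1]+2\lambda PC_j\Big)A\preceq\frac{\sigma^2}\alpha\kappa\,ATA=\frac{\sigma^2}\alpha\kappa A .$$
By monotone convergence, the same bound holds for $\mathbb E[ZZ^\top]$. Taking expectations in (3) shows that $\mathbb EZ$ solves (11), so $\mathbb EZ=\psi^*$.

**The excess cost.** The error $e=\mathrm{AGG}_{\rm span}-\psi^*$ is centered and independent across inputs. Its covariance is at most $\sigma^2\kappa A/(\alpha m)$. Independence gives $\mathbb E\,\mathcal S(e)\le2\,\mathbb E_\mu\operatorname{tr}\operatorname{Cov}e(x)$, and hence
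$$\mathbb E\,\mathcal J(\mathrm{AGG}_{\rm span})-\mathcal J_{\rm span}\le\mathbb E_\mu\operatorname{tr}\big(T(x)\operatorname{Cov}e(x)\big)\le\frac{k\sigma^2}{\alpha m}\,\mathbb E_\mu\kappa=\Big(1+\frac{2\lambda}\alpha\Big)\frac{k\sigma^2}m .$$
When $w\equiv1$, the number of calls in (3) is geometric with mean $1+2\lambda/\alpha$. This proves Theorem 4.3. ∎

**Proof of Corollary 4.4.** Write $\psi_\lambda$ for the optimal signed rule. It is continuous in $\lambda>0$, being the unique solution of a linear system with continuous coefficients. Put
$$s_0=\mathcal S(\phi)+\frac\epsilon2,\qquad\lambda_1=\frac{\sigma^2}{s_0},\qquad\lambda_0=\min\Big\{\lambda_1,\frac{\epsilon}{2s_0}\Big\}.$$
Comparison with the zero rule gives $\lambda\mathcal S(\psi_\lambda)\le\sigma^2$, so $\mathcal S(\psi_{\lambda_1})\le s_0$.

If $\mathcal S(\psi_{\lambda_0})\le s_0$, take $\lambda=\lambda_0$. Optimality gives $\mathcal Q(\psi_\lambda)\le\mathcal Q(\phi)+\lambda_0\mathcal S(\phi)\le\mathcal Q(\phi)+\epsilon/2$. Otherwise, some $\lambda\in[\lambda_0,\lambda_1]$ has $\mathcal S(\psi_\lambda)=s_0$, and optimality gives $\mathcal Q(\psi_\lambda)\le\mathcal Q(\phi)$.

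In both cases $\lambda\le2\sigma^2/\epsilon$. By the covariance bound, sampling adds at most $(1+2\lambda/\alpha)k\sigma^2/m$ to $\mathcal Q$ and $2k\sigma^2/(\alpha m)$ to $\mathcal S$. Both are at most $\epsilon/2$. ∎

### A.4 Proof of Theorem 4.5

We adapt the van Trees argument (Gill and Levit, 1995) to a pair of runs. We also use the two-function hypercontractive inequality (O'Donnell, 2014, Chapter 10). It states that if $x,x'$ are $\rho$-correlated uniform points of a discrete cube with $0<\rho<1$, then all subsets $E,E'$ satisfy
$$\Pr[x\in E,\ x'\in E']\le\big(\mu(E)\mu(E')\big)^{1/(1+\rho)}. \tag{12}$$

Set $a=\delta^{2/5}\le1/4$, $u=\delta^{3/5}$ and $s^2=u/q$. Fix $\rho\in(0,1)$ with $2\lambda u(1-\rho)\le a\delta/10$. All $o(1)$ terms refer to $d\to\infty$ and are uniform over aggregators.

**Step 1: the instance.** Let $\mathcal X=\{-2,2\}^d$. Let $x$ be uniform, and obtain $x'$ by flipping each sign independently with probability $(1-\rho)/2$. Let the probe $I$ be uniform on $\{-1,1\}^d$. Identify $\mathbb R^q$ with the first $q$ coordinates of $\mathbb R^d$. The first pool is the standard basis of $\mathbb R^q$. The second consists of the vertices of a simplex containing the unit ball of $\mathbb R^q$.

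Draw $G\in\mathbb R^{q\times d}$ with independent $N(0,s^2)$ entries, and put $\theta(z)=Gz/(2\sqrt d)$ for $z\in\mathcal X$. Given $G$, draw independent signs $Y(z,I)$ with means $\tanh\langle I,\theta(z)\rangle$.

The point $z-I$ determines $(z,I)$ and lies outside $\mathcal X$. We may therefore define $f(z-I)=-Y(z,I)$ and let $f$ vanish elsewhere. Then $\gamma_2=Y(x,I)$, and
$$\mathcal Q_x(v)=\|v-t(x)\|^2+1-\|t(x)\|^2,\qquad t(x)=\mathbb E_I[I\,Y(x,I)] .$$

Bessel's inequality gives $\|t(x)\|\le1$. Projecting the aggregator's output onto the unit ball thus cannot increase $\mathcal J$, and we assume $\|\hat\psi\|\le1$. We may also assume that each run reads exactly $m$ distinct signs $Y(z,I)$.

**Step 2: a good rule.** Let $\bar t(x)=\mathbb E_I[I\tanh\langle I,\theta(x)\rangle]$. It lies in the unit ball of $\mathbb R^q$. It is therefore a signed rule for the first pool and a convex rule for the second. We have
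$$\mathbb E\|t-\bar t\|^2\le d2^{-d},\qquad\mathbb E\|\bar t-\theta\|^2\le\tfrac53u^3,\qquad\mathbb E\,\mathcal S(\bar t)\le2u(1-\rho). \tag{13}$$

The first bound holds because, given $G$, each coordinate of $t(x)$ averages $2^d$ independent signs. The second follows from Bessel's inequality, the estimate $|\tanh y-y|\le|y|^3/3$, and $\langle I,\theta(x)\rangle\sim N(0,u)$. For the third, the map $\theta\mapsto\bar t$ has Jacobian between $0$ and $\mathrm{Id}$, and $\mathbb E\|\theta(x)-\theta(x')\|^2=2u(1-\rho)$.

**Step 3: the score.** Suppose the run at $x$ reads $Y_l=Y(z_l,I_l)$ for $l=1,\dots,m$. Let $I_l^{(q)}$ be the first $q$ coordinates of $I_l$, and put $\chi(x,z)=\langle x,z\rangle/(4d)$. Define
$$W=\sum_{l=1}^m\chi(x,z_l)\big(Y_l-\tanh\langle I_l,\theta(z_l)\rangle\big)I_l^{(q)} .$$
Write $\psi=\hat\psi(x)$ and $\theta=\theta(x)$. Let $\psi'$ and $W'$ be the output and score of the run at $x'$. Given $x$, $G$ and the seed, the summands of $W$ are martingale differences with second moments at most $q$. Hence
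$$\mathbb E\langle\theta,W\rangle=0,\qquad\mathbb E\|W\|^2\le mq. \tag{14}$$

For fixed $x$ and seed, a transcript has probability $\prod_l\frac12(1+Y_l\tanh\langle I_l,\theta(z_l)\rangle)$ given $G$. Differentiate its logarithm with respect to $G$ in the unit direction $e_ix^\top/(2\sqrt d)$. The result is $W_i$, and the component of $G$ in that direction is $\theta_i$. Gaussian integration by parts, summed over transcripts and over $i$, gives
$$\mathbb E\langle\psi,\theta\rangle=s^2\,\mathbb E\langle\psi,W\rangle. \tag{15}$$

**Step 4: the runs rarely share informative queries.** We claim that
$$\mathbb E\langle\psi',W\rangle=o(1),\qquad\mathbb E\langle W',W\rangle=o(1). \tag{16}$$
Condition on $x$, $x'$, $G$, the seed and the whole run at $x'$. This determines $\psi'$ and $W'$, which have norm at most $2m\sqrt q$. Now execute the run at $x$. A sign not read at $x'$ is fresh, so its summand in $W$ has conditional mean zero.

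Each shared query contributes a summand of norm at most $2\sqrt q\,|\chi(x,z_l)|$. Those with $|\chi|<d^{-1/4}$ contribute $o(1)$ in total. It remains to count the other shared queries.

Fix $f$ and the seed. Let $E'_{z,I}$ be the set of inputs whose run reads $Y(z,I)$. Let $E_{z,I}$ be its subset on which $|\chi(x,z)|\ge d^{-1/4}$. Hoeffding's inequality gives $\mu(E_{z,I})\le\zeta:=2e^{-\sqrt d/2}$.

Put $p=1/(1+\rho)\in(\frac12,1)$. By (12) and $E_{z,I}\subseteq E'_{z,I}$, the expected number of these shared queries is at most
$$\sum_{z,I}\mu(E_{z,I})^p\mu(E'_{z,I})^p\le\zeta^{2p-1}\sum_{z,I}\mu(E'_{z,I})=m\,\zeta^{2p-1}=o(1).$$
This proves (16).

**Step 5: conclusion.** Let $\beta=1+2\lambda$. By (14)–(16) and the exchangeability of $(x,x')$,
$$\mathbb E\Big\langle\psi-\theta,\frac W\beta-\frac\theta{s^2}\Big\rangle+\lambda\,\mathbb E\Big\langle\psi-\psi',\frac{W-W'}\beta\Big\rangle=q+\Big(\frac{1+2\lambda}\beta-1\Big)\mathbb E\langle\psi,W\rangle+o(1)=q+o(1).$$
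The same identities give
$$\mathbb E\Big\|\frac W\beta-\frac\theta{s^2}\Big\|^2+\lambda\,\mathbb E\Big\|\frac{W-W'}\beta\Big\|^2\le\frac{mq}\beta+\frac q{s^2}+o(1)=\frac{q^2(1+a)}\delta+o(1).$$
By Cauchy–Schwarz,
$$\mathbb E\|\psi-\theta\|^2+\lambda\,\mathbb E\|\psi-\psi'\|^2\ge\frac\delta{1+a}-o(1).$$

By (13), the $L^2$ distance from $t$ to $\theta$ is at most $1.3\,a\sqrt\delta+o(1)$. Minkowski's inequality and $(1+a)^{-1/2}\ge1-a/2$ then give
$$\mathbb E\|\psi-t(x)\|^2+\lambda\,\mathbb E\|\psi-\psi'\|^2\ge\delta(1-1.8a)^2-o(1).$$
For $\bar t$, the corresponding quantity is at most $a\delta/10+o(1)$, by (13) and the choice of $\rho$. Consequently
$$\mathbb E\big[\mathcal J(\hat\psi)-\mathcal J(\bar t)\big]\ge\delta(1-3.7a)-o(1)\ge\delta(1-4a)$$
for all sufficiently large $d$.

In every realization, $\mathcal J(\bar t)$ is at least $\mathcal J_{\rm span}$ for the first pool and at least $\mathcal J_{\rm conv}$ for the second. In each case, some model $f$ therefore attains the claimed bound. ∎
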